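# The spectrum of NOVELIST and other thresholded correlation matrices for a general population

Claude

*Autonomous unpublished manuscript*

**Abstract** The NOVELIST estimator of Huang & Fryzlewicz (2019) is a linear combination of the sample correlation matrix and its thresholded version. We determine its spectrum when the dimension $p$ and the sample size $n$ are comparable. The data are Gaussian, and the only assumption on the true correlation matrix $R$ is that its norm is bounded. For NOVELIST, soft thresholding, SCAD and similar rules, the estimator is spectrally equivalent to a linear function of the sample correlation matrix plus independent Gaussian noise governed by the entrywise powers of $R$. The equivalence includes extreme eigenvalues and outliers, and hence the operator norm errors of the estimator and of its inverse. Under weak sparsity we obtain a fixed-point equation for the spectral distribution and a variational formula for the extreme eigenvalues. Two consequences are a sharp critical value of $p/n$ for stable invertibility, and a proof that a weight outside $[0,1]$ can beat every convex combination by an arbitrarily large factor.

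**Keywords** covariance regularisation · thresholding · Gaussian equivalence · extreme eigenvalues · Hadamard powers · high dimensionality.

## 1 Introduction

An estimated correlation matrix is mostly used through its spectrum. Principal component analysis depends on its largest eigenvalues, while portfolio selection and discriminant analysis depend on its smallest. For the sample covariance matrix with a general population and $p\asymp n$, the spectral distribution is known (Marčenko & Pastur, 1967; Silverstein, 1995), and no eigenvalues lie outside its support (Bai & Silverstein, 1998). To our knowledge, there is no corresponding theory for thresholded matrices.

Earlier work on such matrices falls into two groups. The first bounds the estimation error over sparse classes (Bickel & Levina, 2008; El Karoui, 2008; Rothman et al., 2009), with optimal rates obtained by Cai & Zhou (2012). These results allow many populations, but they need a threshold that removes essentially all the noise, and they give only the order of the error.

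The second group finds the exact spectrum for thresholds of the order of the noise, $n^{-1/2}$, but for special populations. For independent variables, the spectral distribution is due to Cheng & Singer (2013) and Do & Vu (2013), and the norm to Fan & Montanari (2019). Lu & Yau (2022) treat polynomial scalings. Deshpande & Montanari (2016) and Feldman et al. (2024) study finite-rank perturbations of the identity. Related Gaussian equivalences have been obtained for entrywise functions of orthogonally invariant matrices (Speicher & Wendel, 2024) and for random fields with exponentially decaying dependence (Banna et al., 2026). Neither setting includes the sample correlation matrix of a general population.

The NOVELIST estimator (Huang & Fryzlewicz, 2019) needs a theory that is both general and exact. It puts weight $1-\delta$ on the sample correlation matrix and weight $\delta$ on its thresholded version, so it deliberately retains noise. Its authors observe numerically that it transforms the sample eigenvalues nonlinearly, and that the best $\delta$ can exceed one. They also motivate it by stable invertibility. Their error bound cannot address these matters, since for $p\asymp n$ it diverges at every fixed $\delta\ne1$.

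This paper supplies such a theory. Theorem 1 shows that, for every population of bounded norm, the nonlinear part of the estimator can be replaced by an explicit independent Gaussian matrix without moving the spectrum. Theorem 2 turns this into deterministic formulae. The proof of Theorem 1 interpolates between the two matrices, in the spirit of Nourdin & Peccati (2012), Bandeira et al. (2023) and Brailovskaya & van Handel (2024). Its main ingredients are an operator norm estimate for the interpolation error (Lemma 3) and a short iteration that excludes outliers.

Section 2 states the main results. Section 3 concerns invertibility and Section 4 concerns weights outside $[0,1]$. Section 5 discusses limitations, and the proofs are in the appendix.

## 2 Method, motivation and properties

### 2.1 Notation and method

The sample correlation matrix is scale invariant, so we take the data to be an $n\times p$ matrix $X$ with independent $N(0,R)$ rows, where $R=\{\rho_{ij}\}$ has unit diagonal. Put
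$$S=\{s_{ij}\}=X^TX/n,\qquad \hat R=\{\hat\rho_{ij}\}=\{s_{ij}/\sqrt{s_{ii}s_{jj}}\},\qquad \gamma=p/n.$$
We write $\|\cdot\|$ for the operator norm, $\mathrm{sp}$ for the spectrum, $\circ$ for the entrywise product, and $\xi$ for a standard normal variable.

For $f:\mathbb R\to\mathbb R$, let $\hat R^f$ have unit diagonal and off-diagonal entries $n^{-1/2}f(\sqrt n\,\hat\rho_{ij})$. NOVELIST with soft threshold $\lambda$ and weight $\delta$, denoted $\hat R^N$, is the case
$$f(x)=x-\delta c_\tau(x),\qquad c_\tau(x)=\max(-\tau,\min(x,\tau)),\qquad \tau=\sqrt n\,\lambda. \tag{1}$$

Limits are taken as $n\to\infty$, and $p$, $R$ and $f$ may all depend on $n$. Throughout, we assume the following for a fixed $K$.

**(A)** $K^{-1}\le\gamma\le K$ and $\|R\|\le K$. The rule $f$ is absolutely continuous, and $f'$ is bounded by $K$ and has total variation at most $K$.

This covers soft thresholding, SCAD and the NOVELIST estimators built from them, with any threshold and any bounded $\delta$.

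Let $H_k$ be the monic Hermite polynomials, and put
$$a_k(\theta)=E\{f(\theta+\xi)H_k(\xi)\}/\sqrt{k!}.$$
Let $A_k$ have zero diagonal and off-diagonal entries $a_k(\sqrt n\rho_{ij})$, and let $M=I+n^{-1/2}A_0$. The entrywise power $R_k=\{\rho_{ij}^k\}$ is a correlation matrix with $\|R_k\|\le\|R\|$.

Let $W_2,W_3,\dots$ be GOE matrices (off-diagonal variance 1, diagonal variance 2), independent of each other and of $X$. The *Gaussian equivalent* of $\hat R^f$ is
$$\hat R^G=\underbrace{M}_{\text{mean}}+\underbrace{A_1\circ(\hat R-R)}_{\text{linear part}}+\underbrace{n^{-1/2}\sum_{k\ge2}A_k\circ\Xi_k}_{\text{independent noise}},\qquad \Xi_k=R_k^{1/2}W_kR_k^{1/2}. \tag{2}$$

### 2.2 Motivation: link to linear shrinkage

The following heuristic suggests (2). The variables $Z_{ij}=\sqrt n(\hat\rho_{ij}-\rho_{ij})$ are mostly close to standard normal. The correlation of $Z_{ij}$ and $Z_{lm}$ is about $\rho_{il}\rho_{jm}+\rho_{im}\rho_{jl}$. The $k$th Hermite component of $f$ raises this correlation to the power $k$, which explains the appearance of $R_k$.

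An entrywise normal approximation cannot prove (2). It would apply equally to the linear part, whose spectrum is of Marčenko–Pastur type and differs from that of a Gaussian matrix.

For very sparse $R$ and odd $f$, formula (2) reduces to $a_1(0)\hat R+(1-a_1(0))R$ plus independent noise. NOVELIST then acts as linear shrinkage towards the *true* matrix, and the noise is the price of not knowing that target.

### 2.3 Asymptotic properties

*2.3.1 Gaussian equivalence.* Let $d_H$ denote Hausdorff distance.

**Theorem 1** *Assume (A), and let $Q$ be any sequence of deterministic symmetric matrices. The following hold in probability.*

*(i) $d_H\big(\mathrm{sp}(\hat R^f+Q),\ \mathrm{sp}(\hat R^G+Q)\big)\to0$.*

*(ii) For fixed $z\notin\mathbb R$ and deterministic $P$ of trace norm at most one,*
$$\mathrm{tr}\,P\{(z-\hat R^f-Q)^{-1}-(z-\hat R^G-Q)^{-1}\}\to0.$$

*(iii) If the eigenvalues of $R$, and with probability tending to one those of $\hat R^G$, lie in $[K^{-1},K]$, then*
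$$\|(\hat R^f)^{-1}-R^{-1}\|-\|(\hat R^G)^{-1}-R^{-1}\|\to0.$$

No sparsity, ordering or decay of correlations is assumed. With $Q=-R$, part (i) gives $\|\hat R^f-R\|=\|\hat R^G-R\|+o_p(1)$. Part (ii) covers the spectral distribution, by taking $P=I/p$, and the spectral measure in any fixed direction.

*2.3.2 Deterministic formulae.* The matrices $A_k$ can be replaced by scalars when most correlations in each row are below the noise level:

**(B)** $\max_i p^{-1}\sum_j\min(1,n\rho_{ij}^2)\to0$.

This holds, for instance, if every row has $o(p)$ non-zero entries. Write $a_k=a_k(0)$. For a $p\times p$ matrix $G$, put $g_k=g_k(G)=n^{-1}\mathrm{tr}(R_kG)$ and
$$\mathcal S(G)=\frac{a_1^2g_1}{1-a_1g_1}\,R+\sum_{k\ge2}a_k^2g_kR_k. \tag{3}$$

**Theorem 2** *Assume (A) and (B). Let $Q$ be deterministic and symmetric, with $\|M+Q\|\le K$.*

*(i) There is $C_0=C_0(K)$ such that, for fixed $z$ with $\mathrm{Im}\,z\ge C_0$, the equation*
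$$G=\{z-M-Q-\mathcal S(G)\}^{-1} \tag{4}$$
*has a unique solution $G(z)$ of norm at most $2/C_0$. For $P$ as in Theorem 1, $\mathrm{tr}\,P\{(z-\hat R^f-Q)^{-1}-G(z)\}\to0$ in probability.*

*(ii) We have*
$$\lambda_{\max}(\hat R^f+Q)=\inf_{G>0}\lambda_{\max}\{M+Q+G^{-1}+\mathcal S(G)\}+o_p(1), \tag{5}$$
$$\lambda_{\min}(\hat R^f+Q)=\sup_{G<0}\lambda_{\min}\{M+Q+G^{-1}+\mathcal S(G)\}+o_p(1). \tag{6}$$
*Here $G$ ranges over real positive definite, respectively negative definite, matrices with $a_1g_1(G)<1$.*

Part (i) determines every weak limit of the spectral distribution, by analytic continuation. Part (ii) with $Q=-R$ gives the operator norm error for each individual $R$. Formulae (5) and (6) are of the type found by Lehner (1999) for semicircular operators; see also Parmaksiz & van Handel (2025).

For NOVELIST, put
$$\alpha_\tau=P(|\xi|\le\tau),\qquad \beta_\tau^2=Ec_\tau(\xi)^2-\alpha_\tau^2.$$
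Since $|Ec_\tau(\theta+\xi)|\le\min(|\theta|,\tau)$, we have
$$a_1=1-\delta\alpha_\tau,\qquad \sum_{k\ge2}a_k^2=\delta^2\beta_\tau^2,\qquad \|M-R\|\le|\delta|\max_i\sum_j\min(|\rho_{ij}|,\lambda). \tag{7}$$
In the following scenarios $\tau$, $\delta$ and $\gamma$ are fixed.

**Scenario 1** *$R=I$.* Then $G(z)$ is a multiple of $I$, and (4) is the cubic equation of Cheng & Singer (2013).

**Scenario 2** *$\rho_{ij}=\varrho(i-j)$ with $\sum_j|\varrho(j)|<\infty$.* This includes the MA, AR and seasonal models of Huang & Fryzlewicz (2019). Here $\|M-R\|\to0$, and $R_k$ is Toeplitz with symbol $\varphi_k(\omega)=\sum_j\varrho(j)^ke^{\mathrm ij\omega}$. By Szegő's theorem, the limiting spectral distribution has Stieltjes transform $\frac1{2\pi}\int_0^{2\pi} h(\omega)\,d\omega$, where
$$\frac1h=z-\varphi_1-\frac{a_1^2g_1}{1-a_1g_1}\varphi_1-\sum_{k\ge2}a_k^2g_k\varphi_k,\qquad g_k=\frac\gamma{2\pi}\int_0^{2\pi}\varphi_k(\omega)h(\omega)\,d\omega.$$
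The curve of ranked NOVELIST eigenvalues against ranked sample eigenvalues is, in the limit, the quantile–quantile plot of this law against its $\delta=0$ version.

**Scenario 3** *$\max_i\sum_j|\rho_{ij}|^q=O(n^{(1-q)/2})$ for some $0\le q<1$.* Up to logarithms, this is the transition at which Huang & Fryzlewicz (2019) find that neither component dominates, evaluated at $p\asymp n$. Condition (B) holds, and $M$ is bounded by (7). Theorem 2 therefore gives the exact error, to which bias and noise can both contribute.

## 3 Stable invertibility

When $p>n$ the sample correlation matrix is singular, and the thresholded component is meant to repair this. For a given threshold, it can do so only up to a critical dimension.

**Proposition 1** *Assume (A). Let $\tau>0$, $\delta$ and $\gamma>1$ be fixed, and let $R$ be invertible with $\max_i\sum_j\min(|\rho_{ij}|,n^{-1/2})\to0$. Then*
$$\lambda_{\min}(\hat R^N)\le\frac p{\mathrm{tr}\,R^{-1}}\Big(\delta\alpha_\tau-2|\delta|\beta_\tau\sqrt{\gamma-1}\Big)+o_p(1).$$
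*Thus no weight keeps $\lambda_{\min}(\hat R^N)$ above a positive constant if*
$$\gamma\ge\gamma^*(\tau)=1+\frac{\alpha_\tau^2}{4\beta_\tau^2}.$$
*If $R=I$ and $\gamma<\gamma^*(\tau)$, then every sufficiently small $\delta>0$ does so, with probability tending to one.*

Among these populations, independence is therefore the most favourable case. For $\lambda=n^{-1/2}$ the critical ratio is $\gamma^*(1)\approx3.33$.

## 4 δ outside [0, 1]

By (7), the weight $\delta=1/\alpha_\tau>1$ gives $a_1=0$. Under (B) it removes the linear part of (2), which no convex combination can do at that threshold. The resulting gain can be arbitrarily large, even against an oracle that tunes both parameters.

**Proposition 2** *Fix $\gamma>0$ and $T>0$. There is a sequence of correlation matrices of bounded norm, with at most $\sqrt n$ non-zero entries in each row, such that with probability tending to one*
$$\min_{\lambda\in[0,1],\ \delta\in[0,1]}\|\hat R^N-R\|\ge T,$$
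*while the choice $\lambda=n^{-1/2}$, $\delta=1/\alpha_1\approx1.46$ gives $\|\hat R^N-R\|\le1.5+0.7\sqrt\gamma$.*

The minimum includes the sample correlation matrix and every soft-thresholding estimator. This gives a rigorous basis for the suggestion of Huang & Fryzlewicz (2019) that weights above one should be allowed.

## 5 Discussion

Thresholding has three effects on the spectrum: it introduces a bias, it rescales the sampling noise, and it creates new Gaussian noise. Theorem 1 shows that there are no others.

The results have limits. The data are Gaussian. The bound on $\|R\|$ excludes pervasive factors and long-memory models with unbounded spectral density. The rule must be continuous, so hard thresholding is not covered. We give no rate of convergence. Finally, the deterministic formulae need (B) and involve the unknown $R$, so they describe the best tuning without providing a way to estimate it.

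## 6 Appendix

### 6.1 Conventions and standard tools

We write $\zeta\prec a$ if, for all $q\ge1$ and $\epsilon>0$, we have $\|\zeta\|_{L^q}\le n^\epsilon a$ for large $n$, uniformly in any indices. This relation is preserved by products and by maxima over polynomially many variables. Constants $C$ do not depend on $n$.

For a matrix $P$, let $\mathrm{row}(P)$ and $\mathrm{col}(P)$ be the largest Euclidean norms of a row and of a column, and let $r(P)$ be the larger of the two. Let $\ell(P)$ be the largest $\ell_1$ norm of a row or column, and $\|P\|_{\max}$ the largest absolute entry. Thus $r(P)\le\|P\|\le\ell(P)$. For a vector $u$, put $D_u=\mathrm{diag}(u)$.

Write $X=X^0R^{1/2}$. All random matrices below are functions of the standard Gaussian variables that generate $X^0$ and the $W_k$. For such a function $H$:

- $|\nabla H|$ is the norm of its differential, from the Euclidean to the Frobenius norm;
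- $\dot H$ is its derivative in the direction of an independent copy of the Gaussian variables;
- $E'$ is expectation over that copy.

The symbol $W$ denotes a further $p\times p$ matrix with independent $N(0,1)$ entries. We use four known facts.

**(F1)** For any seminorm and $q\ge1$, $E\|H-EH\|^q\le(\pi/2)^qE\|\dot H\|^q$ (Pisier, 1986). Conditionally, $\dot H$ is centred Gaussian with covariance at most $|\nabla H|^2$ times the identity. By Jensen's inequality, it may therefore be replaced by $|\nabla H|W$ in upper bounds for conditional moments of seminorms.

**(F2)** A centred Gaussian $p\times p$ matrix $V$ satisfies $\|V\|\prec\|EVV^T\|^{1/2}+\|EV^TV\|^{1/2}$ (Tropp, 2015, Theorem 4.1.1).

**(F3)** For deterministic $P$, $E\|P\circ W\|\le C\{r(P)+\|P\|_{\max}\sqrt{\log p}\}$ (Bandeira & van Handel, 2016).

**(F4)** $\|P_1\circ(P_2P_3)\|\le\|P_1\|\,\mathrm{row}(P_2)\,\mathrm{col}(P_3)$ (Horn & Johnson, 1991, Chapter 5).

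By (F1) and (F2), if $|\nabla H|\prec a$ and $P$ is deterministic, then
$$\mathrm{tr}\,P(H-EH)\prec a\|P\|_F,\qquad \|P\circ(H-EH)\|\prec a\,r(P). \tag{8}$$
In particular, $\|H-EH\|_{\max}\prec a$ and $\|H-EH\|\prec a\sqrt n$.

Put
$$Y=\sqrt n(S-R),\quad Z=\sqrt n(\hat R-R),\quad D=I\circ Y,\quad d_{ij}=s_{ii}+s_{jj}-2,\quad e_{ij}=\rho_{ij}^2+1/n.$$
The row sums of $\{e_{ij}\}$ are bounded. Each of $\|S\|$, $\max_is_{ii}^{-1}$, $Y_{ij}$ and $Z_{ij}$ has bounded moments of every fixed order. So do
$$|\nabla Y|\le2(\|R\|\|S\|)^{1/2}\qquad\text{and}\qquad|\nabla Z|\le2(\|R\|\|S\|)^{1/2}\max_is_{ii}^{-1}.$$

### 6.2 Additional lemmas and proofs

Let $X_i$ be the $i$th column of $X$, and let $X'$ be an independent copy of $X$. For $i\ne j$, define the Wick power
$$J_k(i,j)=E'\{n^{-1/2}(X_i+\mathrm iX_i')^T(X_j+\mathrm iX_j')\}^k.$$
It belongs to the Wiener chaos of order $2k$. Off the diagonal, $J_0=1$ and $J_1=Y$. We set the diagonal of $J_k$ to zero.

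**Lemma 1** *Fix $k$.*

*(a) We have*
$$J_k(i,j)=(1+d_{ij})^{k/2}H_k\big(Y_{ij}/\sqrt{1+d_{ij}}\big)+\mathcal E_k,$$
*where both terms are polynomials in $(Y_{ij},d_{ij})$, and $\mathcal E_k$ has degree at most $k$ and coefficients $O(e_{ij})$.*

*(b) For $i\neq j$ and $l\neq m$,*
$$EJ_k(i,j)J_k(l,m)=\sum_{u=0}^kc_{k,u}(\rho_{im}\rho_{jl})^u(\rho_{il}\rho_{jm})^{k-u},$$
*where $c_{k,u}=k!\binom ku+O(1/n)$ depends only on $k$, $u$ and $n$.*

**Proof of Lemma 1:** Drop the indices $ij$. Put $t=z/\sqrt n$, $x_\pm=t(\rho\pm1)$ and $\Delta=(1+x_+)(1+x_-)$. For $x'\sim N(0,v)$,
$$E\exp\{t(x+\mathrm ix')^2/2\}=(1+tv)^{-1/2}\exp\{tx^2/(2+2tv)\}.$$
Apply this to the coordinates of $(X_i\pm X_j)/\sqrt2$, with $\pm t$ in place of $t$. This gives
$$\log\sum_k\frac{J_kz^k}{k!}=\frac{z(1+t\rho)Y-z^2d/2}{\Delta}+\frac n2\sum_\pm\Big\{\frac{x_\pm}{1+x_\pm}-\log(1+x_\pm)\Big\}.$$
As a power series in $z$, the right side is $zY-z^2(1+d)/2$ plus terms that each carry a factor $\rho^2$, $\rho n^{-1/2}$ or $n^{-1}$. Exponentiating proves (a).

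By Wick's formula, the expectation in (b) is a sum over matchings of the $2k$ vectors in the first power with the $2k$ vectors in the second. A matching that sends $u$ copies of $X_i$ to $X_m$ contributes $n^{c-k}(\rho_{im}\rho_{jl})^u(\rho_{il}\rho_{jm})^{k-u}$, where $c\le k$ is its number of cycles. We have $c=k$ exactly when whole inner products are matched to each other. There are $k!\binom ku$ such matchings. ■

Part (a) implies $|\nabla J_k|\prec1$, because the matrix $\{d_{ij}\}$ has gradient at most $C|\nabla Y|$. For a fixed integer $k_0$, define
$$L=n^{-1/2}A_1\circ\{Y-(DR+RD)/2\},$$
$$N=n^{-1/2}\sum_{k=2}^{k_0}\frac{A_k\circ J_k}{\sqrt{k!}},\qquad N^G=n^{-1/2}\sum_{k=2}^{k_0}A_k\circ\Xi_k.$$
Note that $\sum_{k\geq1} k\,a_k(\theta)^2=Ef'(\theta+\xi)^2\le K^2$.

**Lemma 2** *Both $E\|\hat R^f-M-L-N\|$ and $E\|\hat R^G-M-L-N^G\|$ tend to zero as $n\to\infty$ and then $k_0\to\infty$.*

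**Proof of Lemma 2:** *Step 1: the mean.* We claim that
$$Ef(\sqrt n\hat\rho_{ij})=a_0(\sqrt n\rho_{ij})+O(e_{ij}). \tag{9}$$
This is immediate when $\rho=\rho_{ij}$ has $|\rho|>1/2$. Otherwise, let $w(x)=x/\sqrt{1-x^2}$. Regressing $X_j$ on $X_i$ gives $w(\hat\rho)=\{w(\rho)\chi_n+\xi\}/\chi_{n-1}$, where the chi variables and $\xi$ are independent. Thus
$$\sqrt n\{w(\hat\rho)-w(\rho)\}=\mu+\sigma\xi,\qquad \mu=\sqrt n\,w(\rho)\Big(\frac{\chi_n}{\chi_{n-1}}-1\Big),\quad\sigma=\frac{\sqrt n}{\chi_{n-1}}.$$
This variable differs from $Z_{ij}$ by $O(e_{ij})$ in $L^1$. Indeed, $w'(x)=1+O(x^2)$ for $|x|\le3/4$, and $|\hat\rho|>3/4$ has exponentially small probability.

The means and second moments of $\mu$ and $\sigma-1$ are $O(e_{ij})$. The map $(\mu,\sigma)\mapsto Ef(\sqrt n\rho+\mu+\sigma\xi)$ is Lipschitz, and has bounded second derivatives for $\sigma\ge1/2$. A Taylor expansion at $(0,1)$ proves (9). Hence $\|E\hat R^f-M\|\le Cn^{-1/2}$.

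*Step 2: the Hermite tail.* Let $\psi_{ij}$ be the function $f(\sqrt n\rho_{ij}+\cdot)$ minus its Hermite expansion up to degree $k_0$. Let $\Psi=\{\psi_{ij}(Z_{ij})\}$ and $B=\{\psi_{ij}'(Z_{ij})\}$, with zero diagonals. Then $\dot\Psi=B\circ\dot Z$ and $\|B\|_{\max}\prec1$. By (F1) and (F3),
$$E\|\Psi-E\Psi\|\le C\|r(B)\|_{L^2}+o(\sqrt n),$$
where $C$ does not depend on $k_0$.

Fix $\epsilon>0$. By Helly's theorem, the derivatives allowed by (A), together with their translates, form a precompact subset of Gaussian $L^2$. Hence $E\psi'_{ij}(\xi)^2\le\epsilon$ uniformly, once $k_0$ is large.

Write $f'$ as a difference of monotone functions, and average each over a one-sided window of length $\epsilon$. This places $f'$ between two bounded $C/\epsilon$-Lipschitz functions whose difference has integral at most $C\epsilon$. Therefore $|\psi_{ij}'|\le q_{ij}$ for functions $q_{ij}$ with $Eq_{ij}(\xi)^2\le C\epsilon$, such that $q_{ij}$ and $|q'_{ij}|$ are bounded by a polynomial depending only on $K$, $\epsilon$ and $k_0$.

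All but $O(\sqrt n)$ entries in each row have $|\rho_{ij}|\le n^{-1/4}$. For these, the central limit theorem gives $Eq_{ij}(Z_{ij})^2\le C\epsilon+o(1)$ uniformly. The other entries have bounded second moments. The norm of each row of $\{q_{ij}(Z_{ij})\}$ has gradient $\prec1$, so its deviation from its mean is $\prec1$. It follows that
$$E\|\Psi-E\Psi\|\le\{C\sqrt\epsilon+o(1)\}\sqrt n.$$

The Gaussian tail $\sum_{k>k_0}A_k\circ\Xi_k$ has covariance at most $C/k_0$ times the identity. Its expected norm is therefore at most $C\sqrt{n/k_0}$.

*Step 3: from Hermite polynomials to Wick powers.* Let $v=s_{ii}s_{jj}$. Up to errors $\prec e_{ij}$, we have $v=1+d_{ij}$ and $Z_{ij}=Y_{ij}/\sqrt v-\rho_{ij}(Y_{ii}+Y_{jj})/2$. Lemma 1(a) and Taylor's formula give
$$H_k(Z_{ij})-v^{-k/2}J_k(i,j)+\tfrac k2\rho_{ij}(Y_{ii}+Y_{jj})J_{k-1}(i,j)\prec e_{ij}.$$
Multiply entrywise by $A_k$, and consider the terms in turn.

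- The error matrix has row sums $\prec1$.
- By (8), $\|A_k\circ J_k\|\prec\sqrt n$. The factor $v^{-k/2}$ is a two-sided diagonal scaling whose distance from the identity is $\prec n^{-1/2}$. Removing it costs $\prec1$.
- For $k\ge2$ the matrix $J_{k-1}$ is centred, so (8) gives $\|A_k\circ R\circ J_{k-1}\|\prec1$. Also $\|D\|\prec1$.

Hence $\|A_k\circ\{H_k(Z)-J_k\}\|\prec1$ for $k\ge2$, where $H_k$ acts entrywise, and $\|A_1\circ Z-\sqrt nL\|\prec1$. Since $L$ and $N$ are centred, the same bounds hold after centring $H_k(Z)$. The three steps together prove the lemma. ■

The next lemma is the central estimate. Its condition on $EB_1$ holds for the nonlinear part of the estimator and generally fails for the linear part.

**Lemma 3** *Let $B_1$ and $B_2$ be random symmetric matrices, and $G$ a random matrix, such that*
$$|\nabla B_1|,|\nabla B_2|\prec1,\qquad \ell(EB_1),\,r(EB_2)\prec\sqrt n,\qquad \|G\|\prec1,\qquad|\nabla G|\prec n^{-1/2}.$$
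*Put $\mathcal T(G)=E'\{(B_1\circ\dot Y)G(B_2\circ\dot Y)\}$ and $\bar G=EG$. Then*
$$\|\mathcal T(G)-E\mathcal T(\bar G)\|\prec\sqrt n.$$

**Proof of Lemma 3:** By linearity we may take $G$ real. A tilde denotes centring. By (8), each of $\|B_1\|$, $\|\tilde B_2\|$ and $r(B_2)$ is $\prec\sqrt n$. Define
$$\mathcal K(P_1,P_2;G;P_3,P_4)_{im}=\sum_{j,l}(P_1)_{ij}(P_2)_{il}G_{jl}(P_3)_{jm}(P_4)_{lm}.$$
Since $E'\dot Y_{ij}\dot Y_{lm}=s_{im}\rho_{jl}+\rho_{im}s_{jl}+\rho_{il}s_{jm}+s_{il}\rho_{jm}$, we have
$$\begin{aligned}\mathcal T(G)={}&S\circ\{B_1(G\circ R)B_2\}+R\circ\{B_1(G\circ S)B_2\}\\&+\mathcal K(B_1,R;G;S,B_2)+\mathcal K(B_1,S;G;R,B_2).\end{aligned} \tag{10}$$

*Step 1: three inequalities for deterministic matrices.* Let
$$\nu(P,P')=\min\{\|P\|r(P'),\ r(P)\|P'\|\}.$$
Then $\|P^TD_uP'\|_F\le\nu(P,P')$ for every unit vector $u$. From
$$u^T\mathcal Kv=\sum_{j,l}G_{jl}(P_1^TD_uP_2)_{jl}(P_3D_vP_4^T)_{jl}$$
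we obtain
$$\|\mathcal K(P_1,P_2;G;P_3,P_4)\|\le\|G\|_{\max}\,\nu(P_1,P_2)\,\nu(P_3,P_4). \tag{11}$$

Next let $V=\mathcal K(W,P_2;G;P_3,P_4)$. Its rows are independent. If $y$ is the $i$th row of $P_2$, then the $i$th row of $V$ has expected squared norm
$$\|P_3\circ(GD_yP_4)\|_F^2\le\{r(P_3)\|G\|r(P_2)r(P_4)\}^2.$$
For a unit vector $v$, let $H=G\circ(P_3D_vP_4^T)$. Then
$$E|Vv|^2=\|HP_2^T\|_F^2\le r(P_2)^2\sum_j\Big(\sum_l|H_{jl}|\Big)^2\le \{r(P_2)\|G\|\nu(P_3,P_4)\}^2.$$
Thus (F2) gives
$$\|\mathcal K(W,P_2;G;P_3,P_4)\|\prec r(P_2)\,\|G\|\,\nu(P_3,P_4). \tag{12}$$
By the symmetries $j\leftrightarrow l$ and $i\leftrightarrow m$, the analogous bound holds with $W$ in any of the four outer positions.

Finally, $V=P\circ(WP')$ has independent rows, and $EV^TV=(P^TP)\circ(P'^TP')$. Hence (F2) and (F4) give
$$\|P\circ(WP')\|\prec\|P\|\,\mathrm{col}(P'). \tag{13}$$

*Step 2: $\|\mathcal T(\tilde G)\|\prec\sqrt n$.* By (8), both $\|\tilde G\|_{\max}$ and $\|\tilde G\circ R\|$ are $\prec n^{-1/2}$. So (F4) bounds the first term of (10), and (11) bounds the last two.

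For the second term, write $\tilde G\circ S=\tilde G\circ R+H$, where $H=\tilde G\circ(S-R)$. Both $\|H\|_{\max}$ and $|\nabla H|$ are $\prec n^{-1}$, so $\|H-EH\|\prec n^{-1/2}$. By (F4), it remains only to bound $R\circ\{B_1(EH)B_2\}$.

The entries of $\tilde B_1EH$ are $\prec n^{-1/2}$ by (8). So are those of $(EB_1)(EH)$, because $\ell(EB_1)\prec\sqrt n$. Thus $\mathrm{row}(B_1EH)\prec1$, and (F4) gives the required bound.

*Step 3: $\|\mathcal T(\bar G)-E\mathcal T(\bar G)\|\prec\sqrt n$.* Put $H_0=\bar G\circ R$, so that $\ell(H_0)\le r(\bar G)r(R)\prec1$. By (8), $\|\bar G\circ S-H_0\|\prec n^{-1/2}$. By (F4), we may therefore replace the first two terms of (10) by $(S+R)\circ(B_1H_0B_2)$.

Apply (F1) and the product rule. It suffices to bound each term obtained by replacing one factor $B_1$ or $B_2$ by $W$, or the factor $S$ by $n^{-1/2}W$.

In each $\mathcal K$ term, both pairs of outer arguments consist of one of $B_1,B_2$ and one of $R,S$. So (12) gives $\prec\sqrt n$ for every replacement.

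In $(S+R)\circ(B_1H_0B_2)$, replacing $B_1$ or $B_2$ gives $\prec\sqrt n$, by (13) and its transpose. Replacing $S$ gives $\prec n^{-1/2}r(B_1H_0B_2)$. To see that $r(B_1H_0B_2)\prec n$, split the product into three parts:

- $B_1H_0\tilde B_2$ has norm $\prec n$.
- $\tilde B_1H_0EB_2$ has entries $\prec\sqrt n$, by (8).
- $r\{(EB_1)H_0EB_2\}\le\ell(EB_1)\,\ell(H_0)\,r(EB_2)\prec n$.

This completes the proof. ■

**Proof of Theorem 1:** By Lemma 2, it suffices to prove (i) and (ii) for the endpoints of
$$F_t=M+Q+L+\sqrt t\,N+\sqrt{1-t}\,N^G,\qquad0\le t\le1,$$
with $k_0$ fixed.

*Step 1: interpolation.* Let
$$U=n^{-1/2}\sum_{k=2}^{k_0}\frac{A_k\circ J_k}{2k\sqrt{k!}}.$$
The chaos of order $2k$ is an eigenspace of the Ornstein–Uhlenbeck operator. Hence $E(N\zeta)=E(\dot U\dot\zeta)$ for smooth scalar $\zeta$, and likewise $E(N^G\zeta)=E(\dot N^G\dot\zeta)$. For smooth $\Phi$, with Hessian $\Phi''$ evaluated at $F_t$, it follows that
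$$\frac d{dt}E\Phi(F_t)=\frac12E\big\{t^{-1/2}\Phi''[\dot U,\dot L]+\Phi''[\dot U,\dot N]-\Phi''[\dot N^G,\dot N^G]\big\}. \tag{14}$$
Accordingly, define
$$\mathcal D_t(G)=E'\{t^{-1/2}\dot UG\dot L+\dot UG\dot N-\dot N^GG\dot N^G\}.$$
We claim that, uniformly in $t$ and in 1-Lipschitz functions $g$ bounded by 1,
$$\|\mathcal D_t(g(F_t))\|\prec(nt)^{-1/2}. \tag{15}$$

*Step 2: proof of (15).* Each $V\in\{U,N,L\}$ satisfies
$$\dot V=n^{-1/2}B\circ\dot Y+\dot D\Lambda+\Lambda\dot D,$$
with $B$ and $\Lambda$ symmetric. For $L$, we have $B=A_1$ and $\Lambda=-A_1\circ R/(2\sqrt n)$. For $U$ and $N$, Lemma 1(a) shows that $B_{ij}$ and $n\Lambda_{ij}$ are polynomials in $(Y_{ij},d_{ij})$ with bounded coefficients. In all three cases,
$$\|B\|_{\max},\ |\nabla B|,\ \|E\Lambda\|\prec1,\qquad r(\Lambda),\ \|\Lambda-E\Lambda\|\prec n^{-1/2}.$$
Thus $\|\dot V\|\prec1$ and $|\nabla F_t|\prec n^{-1/2}$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm. So $G=g(F_t)$ also has $|\nabla G|\prec n^{-1/2}$.

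By Lemma 1(a), $\partial J_k/\partial Y_{ij}$ equals $kJ_{k-1}$ plus a polynomial with coefficients $O(e_{ij})$. Since $EJ_{k-1}=0$ for $k\ge2$, the matrix $B$ belonging to $U$ has $\ell(EB)\le C$.

In $E'(\dot UG\dot V)$, replace each $\Lambda$ by its mean, at a cost $\prec n^{-1/2}$. Write $\dot D=n^{-1/2}(\sqrt nI)\circ\dot Y$. Each resulting term has the form
$$n^{-1}\Lambda_0\,\mathcal T(\Lambda_1G\Lambda_2)\,\Lambda_3,$$
with deterministic $\Lambda_0,\dots,\Lambda_3$ of norm $\prec1$. In each, $B_1$ is either $\sqrt nI$ or the matrix $B$ belonging to $U$. Lemma 3 therefore applies, and gives
$$\|E'(\dot UG\dot V)-E(\dot U\bar G\dot V)\|\prec n^{-1/2}.$$
Moreover, $E(\dot U\bar G\dot V)=E(N\bar GV)$. This vanishes for $V=L$, because $L$ lies in the second chaos.

For the Gaussian term,
$$E'(\dot N^GG\dot N^G)=\frac1n\sum_{k=2}^{k_0}\big[R_k\circ\{A_k(G\circ R_k)A_k\}+\mathcal K(A_k,R_k;G;R_k,A_k)\big]. \tag{16}$$
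By (8), (F4) and (11), replacing $G$ by $\bar G$ costs $\prec n^{-1/2}$, and each term in the brackets has norm $O(n)$.

By Lemma 1(b), the terms of $E(N\bar GN)$ with $u=k$ and $u=0$ agree with (16) at $\bar G$, up to $O(1/n)$. The remaining terms have $(i,m)$ entry at most
$$\frac Cn|\rho_{im}|\sum_{j,l}|\rho_{jm}|\,|\rho_{jl}\bar G_{jl}|\,|\rho_{il}|\le\frac Cn|\rho_{im}|,$$
since $\ell(R\circ\bar G)\le C$. Their norm is therefore $O(n^{-1/2})$. This proves (15).

*Step 3: part (ii).* Let $\Phi(F)=\mathrm{tr}\,P(z-F)^{-1}$ and $G=(z-F_t)^{-1}$. Then
$$\Phi''[V,V']=\mathrm{tr}\,PG\{VGV'+(VGV')^T\}G.$$
By (14) and (15), $E\Phi(F_1)-E\Phi(F_0)\to0$. Both variables concentrate by (8).

*Step 4: part (i).* Let $\varphi$ and $\chi$ be smooth, compactly supported and $[0,1]$-valued, with $\chi=1$ on the support of $\varphi$. Take $\Phi=\mathrm{tr}\,\varphi$. With $\Pi_x$ the spectral projections of $F_t$,
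$$\Phi''[V,V']=\sum_{x,y\in\mathrm{sp}(F_t)}\kappa(x,y)\,\mathrm{tr}(\Pi_xV\Pi_yV'),$$
$$\kappa(x,y)=\frac{\varphi'(x)-\varphi'(y)}{x-y}=\int_0^1\varphi''(ux+(1-u)y)\,du.$$
Both $\kappa$ and the trace are symmetric in $(x,y)$. Also $\kappa(x,y)=0$ unless $\chi(x)=1$ or $\chi(y)=1$. We may therefore multiply $\kappa(x,y)$ by $\chi(x)\{2-\chi(y)\}$ without changing the sum.

Insert the Fourier representation of $\varphi''$. Then (14) becomes an integral over $u\in[0,1]$ and $\omega\in\mathbb R$, with a rapidly decaying weight in $\omega$, of
$$E\,\mathrm{tr}\big[\chi(F_t)e^{\mathrm i\omega uF_t}\,\mathcal D_t\big(e^{\mathrm i\omega(1-u)F_t}\{2-\chi(F_t)\}\big)\big].$$
The trace is at most $\mathrm{tr}\,\chi(F_t)$ times the norm of the $\mathcal D_t$ factor. By (15), that norm is $\prec(1+|\omega|)(nt)^{-1/2}$. Consequently,
$$\Big|\frac d{dt}E\,\mathrm{tr}\,\varphi(F_t)\Big|\le Ct^{-1/2}\{n^{-1/3}E\,\mathrm{tr}\,\chi(F_t)+n^{-1}\}, \tag{17}$$
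uniformly over translates of $(\varphi,\chi)$.

Let $\Delta_t(x)=\mathrm{dist}(x,\mathrm{sp}(F_t))$. By (F1), $\Delta_t(x)-E\Delta_t(x)\prec n^{-1/2}$. Fix $\epsilon>0$, and suppose that $E\Delta_{t_0}(x)\ge3\epsilon$ for some $t_0\in\{0,1\}$.

Choose bump functions $\varphi_0,\dots,\varphi_4$ supported in $[x-2\epsilon,x+2\epsilon]$, such that $\varphi_0=1$ on $[x-\epsilon,x+\epsilon]$ and $\varphi_{j+1}=1$ on the support of $\varphi_j$. Concentration gives $E\,\mathrm{tr}\,\varphi_j(F_{t_0})\le n^{-1}$. Put $m_j=\sup_tE\,\mathrm{tr}\,\varphi_j(F_t)$. Integrating (17) yields
$$m_j\le Cn^{-1}+Cn^{-1/3}m_{j+1}.$$
Since $m_4\le p$, four iterations give $m_0\le Cn^{-1/3}$. Thus, for large $n$ and all $x$ and $t$,
$$E\Delta_{t_0}(x)\ge3\epsilon\quad\Longrightarrow\quad E\Delta_t(x)\ge\epsilon/2. \tag{18}$$

Consider the $O(n^2)$ points of $(\epsilon/8)\mathbb Z$ within distance $n$ of $\mathrm{sp}(M+Q)$. With probability tending to one, $\Delta_0$ and $\Delta_1$ are within $\epsilon/8$ of their means at all these points, and every eigenvalue of $F_0$ or $F_1$ is within $\epsilon/8$ of one of them. On this event, (18) shows that every eigenvalue of either matrix is within $4\epsilon$ of the spectrum of the other. This proves (i).

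*Step 5: part (iii).* If $R^{-1}+x$ is invertible, put $Q_x=-(R^{-1}+x)^{-1}$. The Woodbury identity gives
$$(F^{-1}-R^{-1}-x)^{-1}=F-F(F+Q_x)^{-1}F.$$
Suppose $F$ and $F^{-1}$ are bounded, and consider $\mathrm{dist}(x,\mathrm{sp}(F^{-1}-R^{-1}))$ and $\mathrm{dist}(0,\mathrm{sp}(F+Q_x))$. By the identity, if either is at most a small $\epsilon$, the other is at most $C\epsilon$.

By (i) and the hypothesis, both $\hat R^f$ and $\hat R^G$ have this boundedness with probability tending to one. Apply (i) with $Q=Q_x$, for $x$ in a finite $\epsilon$-net of a large interval, chosen to avoid $\mathrm{sp}(-R^{-1})$. The spectra of the two error matrices are then within $C\epsilon$ of each other. ■

**Proof of Theorem 2:** For $k\ge1$ we have $|a_k(\theta)-a_k|\le2K\min(1,|\theta|)$. So (B) gives $r(A_k-a_k\mathbf 1\mathbf 1^T)=o(\sqrt n)$. By (F1), (F3), (9) and the Gaussian tail bound in Lemma 2, we may replace each $A_k$, $k\geq1$, in (2) by the scalar $a_k$. Also $\|\hat R-S\|\prec n^{-1/2}$. By Theorem 1, it suffices to treat
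$$H=M_0+a(S-R)+n^{-1/2}\sum_{k\ge2}a_k\Xi_k,\qquad M_0=M+Q,\quad a=a_1. \tag{19}$$
Its extreme eigenvalues concentrate by (F1). The remaining arguments use standard Gaussian methods.

*Step 1: the resolvent equation.* Let $G=(z-H)^{-1}$ and $\bar G=EG$. We take either a fixed $z\notin\mathbb R$, or $z=x+\mathrm i/n$ with $x\ge E\lambda_{\max}(H)+\epsilon$. In both cases $\|G\|$ has bounded moments, and $g_k(G)$ and $w=n^{-1}\mathrm{tr}(SG)$ concentrate by (8).

Gaussian integration by parts gives, with errors in operator norm,
$$E\Big(n^{-1/2}\sum_{k\ge2}a_k\Xi_kG\Big)=\sum_{k\ge2}a_k^2R_kE\{g_k(G)G\}+O(1/n),$$
$$E(SG)=R\,E\{(1+aw)G\}+O(1/n).$$
The trace of the second identity yields
$$(1+aEw)\{1-ag_1(\bar G)\}=1+o(1). \tag{20}$$
Substituting into $E\{(z-H)G\}=I$, we obtain
$$\{z-M_0-\mathcal S(\bar G)\}\bar G=I+o(1). \tag{21}$$

For $\mathrm{Im}\,z\ge C_0$ with $C_0$ large, the right side of (4) is a $\frac12$-contraction of the ball $\|G\|\le2/C_0$. This ball contains $\bar G$. Hence (21) gives $\|\bar G-G(z)\|\to0$, and (8) completes the proof of (i).

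*Step 2: lower bound in (5).* For $z=x+\mathrm i/n$ we have $\|\mathrm{Im}\,\bar G\|=O(1/n)$, and (20) holds uniformly in $x\ge E\lambda_{\max}(H)+\epsilon$. So $1-ag_1(\mathrm{Re}\,\bar G)$ stays away from zero on this range. It is continuous and tends to 1 as $x\to\infty$, so it is positive.

At $x=E\lambda_{\max}(H)+\epsilon$, the matrix $G_0=\mathrm{Re}\,\bar G$ is positive definite with bounded inverse. It is therefore admissible in (5). By (21),
$$M_0+G_0^{-1}+\mathcal S(G_0)=xI+o(1).$$
Thus the infimum in (5) is at most $E\lambda_{\max}(H)+\epsilon+o(1)$.

*Step 3: upper bound in (5).* Let $G$ be admissible. Replacing it by $(G^{-1}+\epsilon I)^{-1}$ keeps it admissible and raises the objective by at most $\epsilon$. So we may assume $\|G\|\le1/\epsilon$. We may also truncate the sum in (19) at $k_0$, at a cost $Ck_0^{-1/2}$.

For a unit vector $u$, put $y_k=R_k^{1/2}u$. We have
$$a\,u^TSu=\operatorname*{ext}_{v\in\mathbb R^n}\{2an^{-1/2}v^TX^0y_1-a|v|^2\},$$
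where the extremum is a maximum if $a\ge0$ and a minimum if $a<0$. If $a\ge0$, restrict to $|v|\le C$, which changes $E\lambda_{\max}(H)$ by $o(1)$. If $a<0$, restrict to $|v|=|y_1|/(1-ag_1)$, which can only increase it.

We use the Sudakov–Fernique and Gordon inequalities (Gordon, 1985; see Peccati & Turchi, 2023, for non-zero means). Of two Gaussian processes with the same mean, the one with larger increment variances has the larger expected maximum. It also has the larger expected $\max_u\min_v$, provided the increment variances agree whenever $u$ is unchanged.

With independent standard Gaussian vectors $h_0,h_1,\dots$, make the replacements
$$v^TX^0y_1\ \to\ |v|h_1^Ty_1+|y_1|h_0^Tv,\qquad y_k^TW_ky_k\ \to\ 2|y_k|h_k^Ty_k.$$
The increment variances grow by, respectively,
$$(|v||y|-|v'||y'|)^2+2(|v||v'|-v^Tv')(|y||y'|-y^Ty')$$
and
$$2(|y|^2-|y'|^2)^2+4(|y||y'|-y^Ty')^2.$$
Both are non-negative, and both vanish when $y=y'$ and $|v|=|v'|$. Writing $b=|v|$ and using $|h_0|/\sqrt n\to1$, we get
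$$E\lambda_{\max}(H)\le E\max_{u,b}\{u^T(M_0-aR)u-ab^2+2ab|y_1|+2\eta^Tu\}+o(1),$$
where $b$ is restricted as above and
$$\eta=n^{-1/2}\Big(abR^{1/2}h_1+\sum_{k=2}^{k_0}a_k|y_k|R_k^{1/2}h_k\Big).$$

Now $2\eta^Tu\le u^TG^{-1}u+\eta^TG\eta$. The finitely many variables $n^{-1}h_k^TR_k^{1/2}GR_l^{1/2}h_l$ equal $g_k\mathbb 1\{k=l\}+o(1)$ in $L^1$. Hence, uniformly in $u$ and $b$,
$$\eta^TG\eta=a^2b^2g_1+\sum_{k=2}^{k_0}a_k^2g_k\,u^TR_ku+o(1).$$
The terms involving $b$ sum to
$$\frac{a|y_1|^2}{1-ag_1}-a(1-ag_1)\Big(b-\frac{|y_1|}{1-ag_1}\Big)^2\le\frac{a\,u^TRu}{1-ag_1},$$
where for $a<0$ the square vanishes by our restriction. Therefore
$$E\lambda_{\max}(H)\le\lambda_{\max}\{M_0+G^{-1}+\mathcal S(G)\}+o(1).$$
This proves (5). Applying the same argument to $-H$ proves (6). ■

**Proof of Proposition 1:** The hypothesis implies (B), and $\|M-R\|\to0$ by (7). In (6), take $Q=0$ and $G=-V$ with $V>0$. Put $v_k=g_k(V)$ and $a=a_1$, so that $1+av_1>0$. Up to $o(1)$, the matrix in (6) is
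$$\Omega=R-V^{-1}-\frac{a^2v_1}{1+av_1}R-\sum_{k\ge2}a_k^2v_kR_k.$$

Oppenheim's inequality for entrywise products gives $\det R_k\ge\det R$. Put $y=\gamma\det(RV)^{1/p}$. By the arithmetic–geometric mean inequality,
$$v_k\ge y,\qquad p^{-1}\mathrm{tr}(R_kR^{-1})\ge1,\qquad p^{-1}\mathrm{tr}(V^{-1}R^{-1})\ge\gamma/y.$$
The function $a^2v/(1+av)$ is nondecreasing on $[0,v_1]$. Hence
$$\begin{aligned}p^{-1}\mathrm{tr}(\Omega R^{-1})&\le1-\frac\gamma y-\frac{a^2y}{1+ay}-\delta^2\beta_\tau^2y\\&=\delta\alpha_\tau-\frac{\gamma-1}y-\delta^2\beta_\tau^2y-\frac1{y(1+ay)}.\end{aligned} \tag{22}$$
This is at most $\delta\alpha_\tau-2|\delta|\beta_\tau\sqrt{\gamma-1}$. The first claim follows from $\lambda_{\min}(\Omega)\,\mathrm{tr}\,R^{-1}\le\mathrm{tr}(\Omega R^{-1})$.

If $R=I$ and $V=(y/\gamma)I$, then $\Omega$ is the identity times the right side of (22). For small $\delta>0$, the choice $y=\sqrt{\gamma-1}/(\delta\beta_\tau)$ gives the value
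$$\delta\big(\alpha_\tau-2\beta_\tau\sqrt{\gamma-1}\big)+O(\delta^2).$$
This is positive when $\gamma<\gamma^*(\tau)$ and $\delta$ is small enough. ■

**Proof of Proposition 2:** Let $R$ be the identity apart from one block of size $\lfloor\sqrt n\rfloor$, whose off-diagonal entries are $\theta/\sqrt n$ for a large constant $\theta$. Let $v$ be the normalised indicator of the block. It is an eigenvector of $R$. In operator norm,
$$R=I+\theta vv^T+o(1),\qquad R_k=I+o(1)\ \text{ uniformly in }k\ge2,$$
$$M-R=-\delta m_\tau vv^T+o(1),\qquad m_\tau=Ec_\tau(\theta+\xi).$$
Here $m_\tau$ lies in $[0,\min(\tau,\theta)]$ and is nondecreasing in $\tau$. Conditions (A) and (B) hold for every sequence of thresholds and bounded weights.

For $\tau=1$ and $\delta=1/\alpha_1$, we have $a_1=0$. Taking $G$ to be a multiple of $I$ in (5) and (6) bounds the error by
$$(1+2\beta_1\sqrt\gamma)/\alpha_1+o_p(1).$$
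Since $\alpha_1\approx0.6827$ and $\beta_1\approx0.2236$, the upper bound follows.

Now take any sequence $(\lambda,\delta)\in[0,1]^2$, and let $H$ be as in (19) with $Q=-R$. Jensen's inequality, applied unconditionally and then conditionally on $X$, gives
$$E\|H\|\ge\delta m_\tau-o(1),$$
$$E\|H\|\ge a_1E|(I-vv^T)Sv|-o(1)=a_1\sqrt{\gamma(1+\theta)}-o(1).$$
Put $\tau_0=8T$. If $\delta\ge1/2$ and $\tau\ge\tau_0$, then $\delta m_\tau\ge2T$ for large $\theta$. Otherwise $a_1\ge\min(1/2,1-\alpha_{\tau_0})$, and $a_1\sqrt{\gamma(1+\theta)}\ge2T$ for large $\theta$.

Both $\|H\|$ and $\|\hat R^N-R\|$ deviate from their means by $\prec n^{-1/2}$, and they differ by $o_p(1)$. The sequence was arbitrary, so $E\|\hat R^N-R\|\ge2T-o(1)$ uniformly over $[0,1]^2$. Finally, $\|\hat R^N-R\|$ is $p$-Lipschitz in each of $\lambda$ and $\delta$. A union bound over a grid of mesh $n^{-2}$ completes the proof. ■
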